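# Limits to Exact Model Reduction for XXZ and Central-Spin Dynamics with Generic Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grigoletto, Tao, Ticozzi and Viola obtain exact reduced Lindblad models by projecting onto operator algebras. They leave open whether smaller models of another kind exist. We prove lower bounds for two of their many-body benchmarks when the couplings are generic, meaning algebraically independent, as almost all values are. For the homogeneous boundary-driven XXZ chain of $N\ge4$ spins, their model has dimension $\binom{2N}{N}$. We show that every linear model reproducing the two boundary currents from all initial states has dimension at least $\binom{2N}{N}-2^{N+1}$. One current, started from the maximally mixed state, still requires dimension $\frac12\binom{2N}{N}-O(2^N)$. For the non-dissipative XYZ central-spin model with a static bath and arbitrary initial states, their model is exactly minimal among Lindblad models. The proofs rest on eigenvalue monodromy. In particular, we show that varying the anisotropy and one boundary field of an open XXZ chain produces every permutation of the levels in each magnetization sector.

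## 1 Introduction

### 1.1 Context and motivation

Exact model reduction (MR) replaces a master equation by a smaller system with the same outputs at all times. Ref. [1] gives two constructions. Restricting to a Krylov operator space gives a minimal *linear* model. Enlarging that space to an algebra gives a *quantum* model in Lindblad form, but forfeits the guarantee of minimality.

The benchmarks of [1] suggest that much is lost in this enlargement. For a boundary-driven XXZ chain of six spins, the algebra has dimension 924, while the reported Krylov dimension is 121. For a central-spin model, the algebra grows as $N^3$, while the Krylov dimension is stated to be at most $4N^2$. This would leave ample room for better methods.

**Key advances.** We show that for generic couplings there is almost no room. The quantum reduction of the central-spin model cannot be improved at all. That of the XXZ chain can be improved by at most a fraction $O(\sqrt N\,2^{-N})$ of its dimension, even if positivity is abandoned.

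The XXZ case is the harder one. The chain is homogeneous and its bulk is integrable. With only three parameters, we must show that exponentially many modes are visible in the output.

**Related work.** The minimality results of [1, 2] concern Krylov spaces and the algebras containing them. They do not determine how the Krylov dimension grows with $N$. More recent work has turned to approximate reductions [3, 4]. Bluhm, Rauber and Wolf [5] prove lower bounds for static compression, but require encoding and decoding to be physical operations, which we do not.

For closed systems of dimension $D$, the Krylov dimension is at most $D^2-D+1$. Saturation of this bound has been studied numerically for XXZ [6], and derived for chaotic systems from non-degeneracy assumptions [7]. Gaps are known to be generically non-degenerate when all local couplings vary independently [8]. We know of no earlier proof of an exponential lower bound for the boundary-driven chain.

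Analytic continuation of energy levels in a coupling goes back to Bender and Wu [9]. Galois groups and factorizations of spin-chain characteristic polynomials appear in [10, 11]. We use three known solutions: the open-chain Bethe ansatz [12], the strong-dissipation spectrum of Popkov and Presilla [13], and Prosen's solution of quadratic Lindbladians [14]. We rederive the forms we need.

### 1.2 Structure and summary of main results

Section 2 defines the minimal linear and quantum dimensions, $d_{\rm lin}$ and $d_{\rm q}$. Section 3 develops the monodromy method, and Section 4 applies it. Two technical proofs are given in the Appendix. The results are as follows.

- *Monodromy.* For the open XXZ chain with a variable boundary field, the monodromy group of each magnetization sector is the full symmetric group (Theorem 1).
- *Central spin.* For generic couplings and arbitrary initial states, $d_{\rm q}=\frac23N(N+1)(N+2)$ and $d_{\rm lin}=d_{\rm q}-O(N^2)$ (Theorem 2).
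- *Boundary-driven chain.* For generic couplings, both dimensions equal $\binom{2N}{N}-O(2^N)$ when the two boundary currents are tracked from all states (Theorem 3). Both equal $\frac12\binom{2N}{N}+O(2^N)$ for one boundary current and the maximally mixed state (Theorem 4).

## 2 Minimal models and generic parameters

Fix a Lindblad generator $\mathcal L$, observables $O_i$, and a set $\mathfrak S$ of initial states. An *exact linear model* is a time-independent system $\dot x=Fx$, with $x(0)$ linear in $\rho\in\mathfrak S$, whose linear outputs equal $\operatorname{tr}(O_ie^{\mathcal Lt}\rho)$ for all $t\ge0$. It is a *quantum model* if its state space is a $*$-algebra and $F$ is a Lindblad generator.

Let $d_{\rm lin}\le d_{\rm q}$ be the least vector-space dimensions of such models. These are the optimal values in Problems 2 and 1 of [1], respectively. Define the observable and reachable spaces

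$$\mathscr W=\operatorname{span}\{\mathcal L^{\dagger k}O_i\},\qquad \mathscr R=\operatorname{span}\{\mathcal L^k\rho:\rho\in\mathfrak S\}.$$

By linear realization theory [1, Sec. 4.3], $d_{\rm lin}$ is the rank of the pairing $\operatorname{tr}(XY)$ on $\mathscr W\times\mathscr R$. If all initial states are allowed, then $d_{\rm lin}=\dim\mathscr W$.

**Definition 1.** A tuple $\xi$ of real parameters is *generic* if its entries are algebraically independent over $\mathbb Q$.

Almost every tuple is generic, and the condition does not depend on $N$. Our matrices have entries in $\overline{\mathbb Q}[\xi]$. Evaluation at a generic point embeds $\overline{\mathbb Q}(\xi)$ in $\mathbb C$, so ranks at generic points equal ranks over the field $\mathbb C(\xi)$. For each $N$, our lower bounds on $d_{\rm lin}$ therefore also hold everywhere outside a proper algebraic subset of parameter space.

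## 3 Monodromy-based lower bounds

### 3.1 From monodromy to cyclic vectors

Let $H_j(\xi)$ be finitely many matrices of sizes $D_j$, polynomial in complex parameters $\xi$. Assume that each has simple spectrum at a common base point. Near that point the eigenvalues $E_{ja}$ are holomorphic functions. Continuation along loops that avoid the zeros of the discriminants permutes them. The resulting group $G$ is the *monodromy group*. It is unchanged if the loops must avoid further hypersurfaces.

Let $V_j$ be the $G$-module of vectors in $\mathbb C^{D_j}$ whose coordinates sum to zero.

**Lemma 1.** *Suppose that $G$ induces the full symmetric group on the eigenvalues of each $H_j$, and that the nonzero $V_j$ are pairwise non-isomorphic.*

*(i) If $c_j\in V_j$ and $\sum_{j,a}c_{ja}E_{ja}\equiv0$, then all $c_j=0$.*

*(ii) The following polynomials are irreducible over $\mathbb C(\xi)$:*

$$\prod_{a\ne b}(\lambda-E_{ja}+E_{jb})\quad(D_j\ge2),\qquad \prod_{a,b}(\lambda-E_{ja}+E_{kb})\quad(j\ne k).$$

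*Proof.* The relations in (i) form a submodule of $\bigoplus_jV_j$. The nonzero summands are irreducible and non-isomorphic, so any nonzero submodule contains one of them. This is impossible, since $E_{ja}\not\equiv E_{jb}$ for $a\neq b$.

By (i), each polynomial in (ii) has distinct roots, so it suffices to show that $G$ permutes them transitively. This is clear for the first. For the second, the number of orbits on pairs $(a,b)$ is $\dim\operatorname{Hom}_G(\mathbb C\oplus V_j,\mathbb C\oplus V_k)=1$. ∎

We combine the lemma with an elementary fact, valid over any field.

**(C)** *If the blocks of a block-diagonal matrix have irreducible, pairwise distinct characteristic polynomials, then every vector with a nonzero component in each block is cyclic.*

One nonzero component per block thus replaces the computation of all individual matrix elements.

### 3.2 Free chains

Let $T_m$ be the adjacency matrix of a path on $m\ge2$ vertices, and put

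$$M_m(v)=T_m+v\,(e_1e_1^T+e_me_m^T).$$

Reflection splits $M_m$ into an even and an odd block.

**Lemma 2.** *For real $v$, the spectrum of $M_m(v)$ is simple. For non-real $v$, it lies in the open upper or lower half-plane containing $v$. In that case at most one eigenvalue is multiple, and it is then double. The monodromy group in $v$ is the product of the symmetric groups of the even and the odd eigenvalues.*

The proof is in Appendix A.1. Note that $T_n+v\,e_ne_n^T$ is the odd block of $M_{2n+1}(v)$. Its monodromy group is therefore $S_n$.

### 3.3 The XXZ chain with a boundary field

Write $\nu_j=(1+\sigma_j^z)/2$. For a fixed constant $\theta$, consider the Hamiltonian on $n$ spins

$$K_\theta(u,v)=\sum_{j=1}^{n-1}\big(\sigma_j^+\sigma_{j+1}^-+\sigma_j^-\sigma_{j+1}^++u\,\nu_j\nu_{j+1}\big)+\theta u\,\nu_1+v\,\nu_n .$$

Let $K_{\theta,p}$ be its restriction to the sector with $p$ up spins, and let $V_{\theta,p}$ be the associated module.

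**Theorem 1 (Full monodromy).** *Let $n\ge2$. For all $\theta$ and $p$, the monodromy group of $K_{\theta,p}$ in $(u,v)$ is the full symmetric group on its $\binom np$ eigenvalues. For $0\le p<n$, the modules $V_{1,p}$ and $V_{0,p+1}$ of the joint monodromy group are not isomorphic.*

The proof is in Appendix A.2. At $u=0$, a collision of two one-particle levels exchanges many pairs of many-body levels at once. The interaction displaces each of these branch points by an amount that depends on the other particles present. One branch point can then be encircled alone.

**Corollary 1.** *Let $\theta=\frac12$, which gives the open XXZ chain with a field on its last spin only, and let $(u,v)$ be generic. On a sector of dimension $D$, every operator with algebraic entries that does not commute with the Hamiltonian has Krylov dimension $D^2-D$ or $D^2-D+1$.*

*Proof.* By Lemma 1, the commutator with the Hamiltonian acts irreducibly over $\mathbb C(u,v)$ on its own range, which has dimension $D^2-D$. The Krylov space meets this range nontrivially and so contains it. The initial operator adds at most one dimension. ∎

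## 4 Applications

### 4.1 Central-spin model

The model of [1, Sec. 6.1.1] couples one spin to the total angular momentum $\vec I$ of $N-1\ge1$ bath spins:

$$H=\tfrac12\big(\omega\sigma^z+\eta\sigma^x+A_x\sigma^xI^x+A_y\sigma^yI^y+A_z\sigma^zI^z\big).$$

The outputs are the three Pauli operators of the central spin, and all initial states are allowed. Each bath spin value $j=\frac{N-1}2,\frac{N-3}2,\dots$ gives a block $H_j$ of size $D_j=4j+2$. The reduced model of [1] is defined on $\bigoplus_j\mathbb C^{D_j\times D_j}$.

**Theorem 2.** *For generic $(\omega,\eta,A_x,A_y,A_z)$,*

$$d_{\rm q}=\sum_jD_j^2=\tfrac23N(N+1)(N+2),\qquad 0\le d_{\rm lin}-\sum_j(D_j^2-D_j)\le3 .$$

*Proof.* **Monodromy.** Fix generic $(\omega,A_z)$ and take $\eta=A_x=A_y=0$ as base point. There $H_j$ is diagonal, with distinct entries $\pm\frac12(\omega+A_zm)$.

Varying $\eta$ alone couples $|{\downarrow},m\rangle$ to $|{\uparrow},m\rangle$, with discriminant $\eta^2+(\omega+A_zm)^2$. Varying $A_x=A_y=A$ alone couples $|{\uparrow},m\rangle$ to $|{\downarrow},m+1\rangle$, with discriminant

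$$\big(\omega+A_z(m+\tfrac12)\big)^2+A^2\big(j(j+1)-m(m+1)\big).$$

On each of these two complex lines, different $m$ give different branch points. Each coupled pair can therefore be transposed separately. The pairs form a path through all $D_j$ levels, so they generate the symmetric group. The $D_j$ are distinct, so Lemma 1 applies.

**Linear models.** On its range, $\operatorname{ad}_{H_j}$ has an irreducible characteristic polynomial of degree $D_j^2-D_j$. Since $[H_j,\sigma^z]\ne0$ for every $j$, fact (C) shows that $\mathscr W$ contains the sum of these ranges. The three outputs add at most three dimensions. In particular, every gap $E_{ja}-E_{jb}$ with $a\ne b$ occurs as a frequency of some output trajectory.

**Quantum models.** For rational $c_j$, Lemma 1(i) also holds numerically at a generic point. Indeed, for $c\neq0$ the product of $\sum c_{ja}E_{ja}$ over all relabellings within blocks is a nonzero polynomial in the couplings, with algebraic coefficients.

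We use the following structure theorem [15, Theorem 6.16]. The eigenoperators of a channel with eigenvalues of modulus one span a space of the form $\bigoplus_k\mathbb C^{m_k\times m_k}\otimes\rho_k$. On this space the channel acts by unitary conjugations and a permutation of blocks.

Let $\check{\mathcal L}$ generate an exact quantum model on $\check{\mathscr A}$. Apply the structure theorem to $e^{t\check{\mathcal L}}$ composed with the trace-preserving conditional expectation onto $\check{\mathscr A}$. By continuity in $t$, the action on the above space is generated by Hamiltonians $h_k$ of sizes $m_k$. Thus $\sum_km_k^2\le\dim\check{\mathscr A}$, and every gap is a difference of two levels of some $h_k$.

Form a graph on the levels of the $h_k$, counted with multiplicity. For each $j$ and each pair $\{a,b\}$, choose one edge within some $h_k$ that realizes this gap, and give it colour $j$. These edges are distinct by Lemma 1(i). Discard isolated vertices.

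Consider a component with $s$ vertices, $e$ edges and $c$ colours. By connectedness, at least $c-1$ pairs of colours meet at a vertex. Two adjacent edges of different colours have outer endpoints that differ by a sum of two gaps. By Lemma 1(i), this sum is neither zero nor a gap, and it determines the two colours. The component therefore has at least $c-1$ non-adjacent pairs of vertices, and

$$s^2\ge s+2e+2(c-1)\ge(s-1)+2e+c .$$

The gaps in this component span a rational vector space of dimension at most $s-1$. All gaps together span one of dimension $\sum_j(D_j-1)$. Summing over components gives

$$\dim\check{\mathscr A}\ge\sum_j\big[(D_j-1)+D_j(D_j-1)+1\big]=\sum_jD_j^2 .$$

The model of [1] attains this value. ∎

*Remark 1.* For $N\ge4$, Theorem 2 gives $\dim\mathscr W>4N^2$. The quadratic bound stated in [1, Sec. 6.1.1] therefore fails for generic couplings. The numerical data there use $\eta=0$, which the theorem does not cover.

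### 4.2 Boundary-driven XXZ model

#### 4.2.1 Symmetries and statement of the bounds

We consider the model of [1, Sec. 6.2], in units $2\Gamma=1$ and with $g=\Delta/2$:

$$H=\sum_{j=1}^{N-1}H_{j,j+1},\qquad H_{j,j+1}=\sigma_j^+\sigma_{j+1}^-+\sigma_j^-\sigma_{j+1}^++g\,\sigma_j^z\sigma_{j+1}^z .$$

The noise operators are $\sqrt{\kappa(1\mp\mu)}\,\sigma_1^\pm$ and $\sqrt{\kappa(1\pm\mu)}\,\sigma_N^\pm$, with $\kappa>0$ and $0\le\mu\le1$. The outputs in [1] are the magnetizations $\sigma_j^z$ and the currents

$$J_j=2i\,(\sigma_j^+\sigma_{j+1}^--\sigma_j^-\sigma_{j+1}^+).$$

They belong to the algebra $\mathscr A$ of operators commuting with $\sum_j\sigma_j^z$. This algebra has dimension $\binom{2N}N$, is invariant under $\mathcal L$ and $\mathcal L^\dagger$, and supports the reduced model of [1].

Let $\mathcal S$ be conjugation by the product of reflection and global spin flip. It commutes with $\mathcal L$ [16] and maps $J_1$ to $J_{N-1}$. Its fixed points in $\mathscr A$ form an invariant algebra $\mathscr A_+$. Let $\delta_N=1$ for even $N$ and $\delta_N=0$ for odd $N$. Counting the matrix units fixed by $\mathcal S$ gives

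$$\dim\mathscr A_+=\tfrac12\tbinom{2N}N+\delta_N2^{N-1}.$$

Finally, put

$$e_N=2^N+\delta_N\tbinom N{\lfloor N/2\rfloor}\le2^{N+1}.$$

**Theorem 3 (Observable-based MR).** *Let $N\ge4$ and let $(g,\kappa,\mu)$ be generic. Allow all initial states, and take any outputs in $\mathscr A$ that include $J_1$ and $J_{N-1}$. Then*

$$\tbinom{2N}N-e_N\le d_{\rm lin}\le d_{\rm q}\le\tbinom{2N}N .$$

**Theorem 4 (Joint MR).** *Let $N\ge4$ and let $(g,\kappa,\mu)$ be generic. For the single output $J_1$ and the single initial state $\mathbb 1/2^N$,*

$$\dim\mathscr A_+-2e_N\le d_{\rm lin}\le d_{\rm q}\le\dim\mathscr A_+ .$$

The upper bounds are the symmetry reductions of [1]. The lower bounds combine two limits. At large $\kappa$ the spectrum separates into five bands, and Theorem 1 shows that two of them are completely visible. At $g=0$, monodromy in $\kappa$ carries all but $e_N$ of the modes into those two bands.

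#### 4.2.2 Strong dissipation

Write $\mathcal L^\dagger=i\operatorname{ad}_H-\kappa Q$, where $Q=Q_1+Q_N$ acts on the two end sites. The local eigenoperators are:

| Eigenvalue | $Q_1$ | $Q_N$ | $Q_1^\dagger$ | $Q_N^\dagger$ |
|---|---|---|---|---|
| 0 | $\mathbb 1$ | $\mathbb 1$ | $\tau_1=\mathbb 1-\mu\sigma_1^z$ | $\tau_N=\mathbb 1+\mu\sigma_N^z$ |
| 1 | $\sigma_1^\pm$ | $\sigma_N^\pm$ | $\sigma_1^\pm$ | $\sigma_N^\pm$ |
| 2 | $\sigma_1^z+\mu$ | $\sigma_N^z-\mu$ | $\sigma_1^z$ | $\sigma_N^z$ |

Thus $Q$ is diagonalizable on $\mathscr A$, with eigenprojections $P_r$ for $r=0,\dots,4$. Uniformly for bounded $(g,\mu)$, the spectrum of $\mathcal L^\dagger$ lies in discs $|\lambda+r\kappa|\le C$, with $C$ independent of $\kappa$. For large $\kappa$ these discs are disjoint, and we call them *bands*.

Put $R=(\zeta+Q)^{-1}$. Standard perturbation theory [17, Ch. II] gives the spectral projection of band $r$ and its limiting generator:

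$$\Pi_r=\sum_{k\ge0}\kappa^{-k}\operatorname*{Res}_{\zeta=-r}R\,(i\operatorname{ad}_HR)^k,\qquad \lim_{\kappa\to\infty}(\mathcal L^\dagger+r\kappa)\Pi_r=\Lambda_r:=iP_r\operatorname{ad}_HP_r. \tag{1}$$

The same formulas hold for $\mathcal L$, with $Q^\dagger$ and $-i$ in place of $Q$ and $i$.

Put $n=N-2$, $Y_1=\mathbb 1$ and $Y_3=\sigma_N^z-\mu$. For $r\in\{1,3\}$ and $0\le p<n$, let $Z_{r,p}^+$ consist of the operators $\sigma_1^+\otimes X\otimes Y_r$, where $X$ maps the sector with $p+1$ inner up spins to the sector with $p$. Define $Z_{r,p}^-$ in the same way, with $\sigma_1^-$ and the two sectors exchanged. Let $Z_r$ be the sum of these $2n$ blocks. Then $\operatorname{ran}P_r=Z_r\oplus\mathcal SZ_r$.

**Lemma 3.** *For $r\in\{1,3\}$, the map $\Lambda_r$ preserves each block $Z_{r,p}^\pm$. Its $2n$ characteristic polynomials on these blocks are irreducible over $\mathbb C(g,\mu)$ and pairwise distinct.*

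*Proof.* Hopping on an end bond changes the eigenvalue of $Q$, so it is projected out. For the Ising terms on the end bonds, use

$$[\sigma_1^z\sigma_2^z,\sigma_1^+\otimes X]=\sigma_1^+\otimes\{\sigma_2^z,X\},$$

$$\sigma_N^zY_1=\mu Y_1+Y_3,\qquad \sigma_N^zY_3=(1-\mu^2)Y_1-\mu Y_3 .$$

It follows that $\Lambda_r$ acts on $Z_{r,p}^+$ by $X\mapsto i(H_+X-XH_-)$, where

$$H_\pm=\sum_{j=2}^{N-2}H_{j,j+1}\pm g\sigma_2^z+h\sigma_{N-1}^z .$$

Here $h=g\mu$ for $r=1$ and $h=-g\mu$ for $r=3$. On $Z_{r,p}^-$, the roles of $H_+$ and $H_-$ are exchanged.

Up to a scalar on each sector, $H_+=K_1(u,v)$ and $H_-=K_0(u,v)$, with $u=4g$ and $v=2g+2h$. Since $\mathbb C(u,v)=\mathbb C(g,\mu)$, irreducibility follows from Theorem 1 and Lemma 1(ii).

To distinguish the polynomials, we compare the means of their roots. On the inner sector with $\sum\sigma^z_j=m$, the normalized traces of $\sigma_j^z$ and $\sigma_j^z\sigma_{j+1}^z$ are $m/n$ and $(m^2-n)/(n(n-1))$. The mean eigenvalue of $H_\pm$ is therefore $[g(m^2-n)+(h\pm g)m]/n$. The mean eigenvalue of $\Lambda_r$ on $Z^\pm_{r,p}$ is then

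$$\mp\frac{2i}n\big[(2p+1-n)g+h\big].$$

These $2n$ functions are distinct. ∎

#### 4.2.3 From two bands to the whole spectrum

**Proposition 1.** *Let $\mathscr B$ be $\mathscr A$ or $\mathscr A_+$, and let $\mathcal G$ be the restriction of $\mathcal L$ or $\mathcal L^\dagger$ to $\mathscr B$. Let $\mathscr K$ be the Krylov space generated under $\mathcal G$ by fixed elements of $\mathscr B$ with algebraic entries. Suppose that, for some generic $(g,\mu)$ and all large $\kappa$, $\mathscr K$ contains the spectral subspaces of bands 1 and 3. Then $\dim\mathscr B/\mathscr K\le e_N$ for generic $(g,\kappa,\mu)$.*

*Proof.* Work over $\overline{\mathbb Q}(g,\kappa,\mu)$, and let $f(\lambda;g,\kappa,\mu)$ be the characteristic polynomial of $\mathcal G$ on $\mathscr B/\mathscr K$. It is a monic divisor of the characteristic polynomial of $\mathcal L^\dagger$ on $\mathscr A$. By Gauss's lemma, its coefficients are polynomials in the parameters. We may therefore evaluate $f$ anywhere, including at points where the Krylov dimension drops.

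By hypothesis, $f$ has no roots in bands 1 and 3 at certain generic points with arbitrarily large $\kappa$. The number of roots in each band is constant as long as the bands remain disjoint. Moving $(g,\mu)$ to $(0,0)$ shows that $f_0=f(\lambda;0,\kappa,0)$ has no roots in bands 1 and 3 for large $\kappa$.

At $g=\mu=0$ the spectrum is explicit [14]. In terms of Jordan–Wigner fermions, $\mathscr A$ is spanned by antisymmetrized monomials with equally many factors $c_j^\dagger$ and $c_j$. The map $i\operatorname{ad}_H$ acts on them as a derivation, by $iT_N$ on creation operators and by $-iT_N$ on annihilation operators. Since the monomials have even degree, $Q$ multiplies each by the number of its factors on sites $1$ and $N$.

Conjugation by $\operatorname{diag}((-1)^j)$ reverses the sign of $T_N$. Both species therefore have the same one-particle eigenvalues $x_1,\dots,x_N$, namely those of $iM_N(i\kappa)$. The eigenvalues on $\mathscr A$ are

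$$\lambda_{AB}=\sum_{a\in A}x_a+\sum_{b\in B}x_b,\qquad A,B\subseteq\{1,\dots,N\},\quad|A|=|B| .$$

Hence $f_0=\prod_{(A,B)\in I}(\lambda-\lambda_{AB})$ for some set $I$ of $\deg f$ pairs.

The matrix $e_1e_1^T+e_Ne_N^T$ is a rank-one projection on each reflection block. As $\kappa\to\infty$, exactly one even and one odd eigenvalue therefore behave as $-\kappa+O(1)$, and the others stay bounded.

Take $(A,B)\in I$ and put $k_a=1_A(a)+1_B(a)$. Choose any even mode $a$ and any odd mode $b$. By Lemma 2, some monodromy in $\kappa$ sends them to the two diverging modes. Monodromy preserves the set of roots of $f_0$, so $f_0$ has a root

$$-(k_a+k_b)\kappa+O(1).$$

Thus $k_a+k_b$ is even. This holds for all such $a$ and $b$, so $k_1,\dots,k_N$ all have the same parity. Either $B=A$, or $B$ is the complement of $A$. There are exactly $e_N$ such pairs with $|A|=|B|$, so $\deg f\le e_N$. ∎

To verify the hypothesis we use the following observation. Let $X$ be a generator of $\mathscr K$, and suppose that $\kappa^k\Pi_rX\to Y$ as $\kappa\to\infty$. By (1),

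$$\kappa^k(\mathcal G+r\kappa)^l\,\Pi_rX\longrightarrow\Lambda_r^lY\qquad(l\ge0). \tag{2}$$

The vectors on the left lie in $\mathscr K\cap\operatorname{ran}\Pi_r$, because $\Pi_r$ is a polynomial in $\mathcal G$. If limits of this form span $\operatorname{ran}P_r$ in $\mathscr B$, then $\mathscr K$ contains band $r$ for all large $\kappa$.

#### 4.2.4 Proofs of the bounds

*Proof of Theorem 3.* For band 1, we have $\Pi_1J_1\to J_1\in Z_1$. This operator has a nonzero component in every block.

For band 3, expand (1) into sequences of bonds. A bond extends the support of an operator by at most one site. On operators acting trivially at site $N$, the resolvent $R$ has no pole at $\zeta=-3$. The first contribution to $\Pi_3J_1$ therefore has order $N-2$, and uses the bonds $(2,3),\dots,(N-1,N)$ in that order. Each resolvent except the last acts as $(\zeta+1)^{-1}$, so

$$\kappa^{N-2}\Pi_3J_1\longrightarrow(-i/2)^{N-2}\,P_3\operatorname{ad}_{H_{N-1,N}}\cdots\operatorname{ad}_{H_{2,3}}J_1\in Z_3 .$$

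Only the Ising term of the last bond survives $P_3$. At $g=0$ we have $[H_{j,j+1},\sigma_j^-]=\sigma_j^z\sigma_{j+1}^-$. The $\sigma_1^\pm$ part of the limit is thus a nonzero constant times

$$g\,\sigma_1^\pm\otimes\big(\sigma_2^z\cdots\sigma_{N-2}^z\sigma_{N-1}^\mp+O(g)\big)\otimes Y_3 .$$

Its component in every block is a nonzero polynomial in $g$.

By Lemma 3 and (C), the two limits are cyclic in $Z_1$ and $Z_3$ for generic $(g,\mu)$. The output $J_{N-1}=\mathcal SJ_1$ does the same for $\mathcal SZ_1$ and $\mathcal SZ_3$. By (2) and Proposition 1, $\mathscr W$ has codimension at most $e_N$ in $\mathscr A$. ∎

*Proof of Theorem 4.* We apply Proposition 1 to $\mathcal L$ on $\mathscr A_+$, with generator $\mathbb 1$. Define $Z_r'$ as we defined $Z_r$, using $\tau_N$ and $\sigma_N^z$ in place of $Y_1$ and $Y_3$. The trace pairing makes $Z_r'$ dual to $Z_r$, block by block. Lemma 3 therefore also holds for the limiting generator of $\mathcal L$ on $Z_r'$. The $r$-eigenspace of $Q^\dagger$ in $\mathscr A_+$ is $(1+\mathcal S)Z_r'$.

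From $\mathbb 1=(\tau_1+\mu\sigma_1^z)(\tau_N-\mu\sigma_N^z)$ we obtain

$$(\zeta+Q^\dagger)^{-1}\mathbb 1=\frac{\tau_1\tau_N}{\zeta}+\mu\,\frac{\sigma_1^z\tau_N-\tau_1\sigma_N^z}{\zeta+2}-\mu^2\frac{\sigma_1^z\sigma_N^z}{\zeta+4}.$$

The inner bonds commute with this operator, and $-i[H_{1,2},\sigma_1^z]=J_1$. Taking residues in (1) gives

$$\kappa\Pi_1\mathbb 1\to2\mu\,(1+\mathcal S)(J_1\tau_N),\qquad \kappa\Pi_3\mathbb 1\to-2\mu^2(1+\mathcal S)(J_1\sigma_N^z).$$

Both limits have nonzero components in all blocks. By (C), (2) and Proposition 1, $\mathscr R$ has codimension at most $e_N$ in $\mathscr A_+$.

The pairing of $\mathscr W$ with $\mathscr R$ depends only on $(1+\mathcal S)\mathscr W$. This space is unchanged if $J_{N-1}$ is added to the outputs. By Theorem 3, it too has codimension at most $e_N$ in $\mathscr A_+$. The trace pairing is non-degenerate on $\mathscr A_+$, so its rank on the two subspaces is at least $\dim\mathscr A_+-2e_N$. ∎

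*Remark 2.* Some restriction on the parameters is necessary. At $g=0$, the outputs of [1] evolve within the span of $\mathbb 1$ and the $c_j^\dagger c_k$, so $d_{\rm lin}\le N^2+1$.

*Remark 3.* For $N=5$ and $6$, Theorem 3 gives $\dim\mathscr W\ge220$ and $840$. Table 1 of [1] lists $108$ and $121$ at one rational parameter point. Either that point lies on the exceptional algebraic set, or the computation underestimated the rank. The theorem does not decide which, but the tabulated values cannot describe the generic model.

## 5 Conclusions and outlook

For generic couplings, the symmetry reduction of [1] is exactly optimal among quantum models for the non-dissipative central spin with a static bath. For the boundary-driven XXZ chain it is asymptotically optimal even among linear models. In the setting of Theorem 3, any exact quantum model needs at least $N-\frac14\log_2(\pi N)-o(1)$ qubits. Fixing the maximally mixed initial state and a single boundary current lowers this bound by only half a qubit.

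Three questions remain open.

(i) We have determined $d_{\rm lin}$ for the chain only to within $e_N$. For the outputs of [1], the deficit is nonzero, since $\prod_j\sigma_j^z$ is an unobservable eigenoperator of $\mathcal L$.

(ii) We have not identified the exceptional parameters. Do the same asymptotics hold whenever $g\kappa\mu\ne0$?

(iii) Our bounds count the visible modes and do not estimate their amplitudes. They therefore place no limit on approximate MR.

## Appendix A Technical proofs

### A.1 Proof of Lemma 2

For real $v$, the matrix $M_m(v)$ is a Jacobi matrix and has simple spectrum. For any $v$, an eigenvector $\psi$ has $\psi_1\ne0$, and its eigenvalue $\varepsilon$ satisfies

$$\|\psi\|^2\operatorname{Im}\varepsilon=(|\psi_1|^2+|\psi_m|^2)\operatorname{Im}v .$$

This proves the half-plane statement.

Write $\varepsilon=z+z^{-1}$. The three-term recurrence for the determinant gives

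$$(z-z^{-1})\det(\varepsilon-M_m)=z^{-m-1}\big[z^{2m}(z-v)^2-(1-vz)^2\big].$$

For non-real $v$, an eigenvalue has $z\notin\{\pm1,v,v^{-1}\}$. Its multiplicity is therefore the order of vanishing of $\varphi_m^2-1$, where

$$\varphi_m(z,v)=\frac{z^m(z-v)}{1-vz},\qquad z\,\partial_z\log\varphi_m=m+\frac{1-v^2}{1+v^2-v\varepsilon}.$$

The last expression has exactly one zero in $\varepsilon$, and that zero is simple. Hence at most one eigenvalue is multiple, and it is double.

The monodromy group is consequently generated by transpositions. Such a group is the product of the symmetric groups of its orbits. Each reflection block is tridiagonal with nonzero off-diagonal entries, and $v$ appears in one corner only. Its characteristic polynomial has the form $P(\varepsilon)-v\tilde P(\varepsilon)$ with $P$ and $\tilde P$ coprime, so it is irreducible. The orbits are thus the two blocks. ∎

### A.2 Proof of Theorem 1

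**The free line.** Let $\varepsilon_1,\dots,\varepsilon_n$ be the eigenvalues of $T_n+ve_ne_n^T$. Its eigenvectors are $x\mapsto z^x-z^{-x}$, where $\varphi(z,v)=1$ and $\varphi=\varphi_{2n+1}$. At $u=0$ the eigenvalues of $K_{\theta,p}$ are $\varepsilon_A=\sum_{a\in A}\varepsilon_a$, with $|A|=p$.

These functions are distinct. Otherwise, suppose $\varepsilon_A\equiv\varepsilon_B$, and apply the monodromy that transposes some $a\in A\setminus B$ with some $b\in B\setminus A$. Subtracting the two identities gives $\varepsilon_a\equiv\varepsilon_b$, which is false.

Since the monodromy is nontrivial, Lemma 2 provides a non-real $v_*$ at which two eigenvalues meet, say $\varepsilon_1=\varepsilon_2=\varepsilon_*=z_*+z_*^{-1}$. The others are simple. All lie in one open half-plane, so no sum of two of them vanishes.

Choose a base point $(0,v_0)$, with $v_0$ close to $v_*$, at which every sector has simple spectrum. Let $E_A(u,v)$ be the eigenvalue extending $\varepsilon_A$. Loops in the line $u=0$ act on the labels $A$ through all of $S_n$.

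**Bethe equations.** We use the ansatz of [12] in the following form. For $\mathbf z=(z_1,\dots,z_p)$, put

$$t(z,y)=\frac{(1+zy-uz)(z+y-u)}{zy},\qquad a(\mathbf z)=\prod_j\Big(1-\frac{\theta u}{z_j}\Big)\prod_{i<j}t(z_i,z_j),$$

$$\psi(x_1,\dots,x_p)=\sum_\pi\operatorname{sgn}(\pi)\,a(\pi\mathbf z)\prod_j(\pi\mathbf z)_j^{x_j}.$$

The sum runs over the group generated by permutations and inversions $z_j\mapsto z_j^{-1}$. Each transposition and each inversion has sign $-1$.

Restricted to $1\le x_1<\dots<x_p\le n$, the function $\psi$ solves the eigenvalue equation with energy $\sum_j(z_j+z_j^{-1})$, provided that

$$\psi(\dots,x,x,\dots)+\psi(\dots,x+1,x+1,\dots)=u\,\psi(\dots,x,x+1,\dots),$$

$$\psi(0,\dots)=\theta u\,\psi(1,\dots),\qquad\psi(\dots,n+1)=v\,\psi(\dots,n).$$

The first condition holds because $t(z,y)(1+zy-uy)$ is symmetric. The second holds because $t(z^{-1},y)=t(z,y)$. The third holds if, for every $j$,

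$$\varphi(z_j,v)=\frac{1-\theta uz_j}{1-\theta u/z_j}\prod_{k\ne j}\frac{t(z_k,z_j^{-1})}{t(z_k,z_j)}. \tag{3}$$

Write $\varepsilon(z)=z+z^{-1}$. At $u=0$ we have $t(z,y)=\varepsilon(z)+\varepsilon(y)$, and

$$\psi=\prod_{i<j}\big(\varepsilon(z_i)+\varepsilon(z_j)\big)\,\det\big(z_j^{x_k}-z_j^{-x_k}\big).$$

This is nonzero for distinct modes when $v$ is near $v_*$. Solutions of (3) that extend such modes from the base point therefore give the eigenvalues $E_A$.

Taking logarithms in (3) and expanding in $u$ gives

$$\log\varphi(z_j,v)+u\,(z_j-z_j^{-1})\Big[\theta+\sum_{k\ne j}\frac{\varepsilon(z_k)}{\varepsilon(z_k)+\varepsilon(z_j)}\Big]+O(u^2)=0. \tag{4}$$

**Branching near $(0,v_*)$.** We work in a small ball around this point that contains the base point. There are three cases.

*(a) $A$ contains neither 1 nor 2.* At $(0,v_*)$ the Jacobian of (4) in $\mathbf z$ is diagonal and invertible. By the implicit function theorem, $E_A$ is holomorphic in the ball.

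*(b) $A$ contains both 1 and 2.* A global spin flip turns $K_{\theta,p}(u,v)$ into $K_{1-\theta,n-p}(u,u-v)$, plus a scalar linear in $(u,v)$. At $u=0$ the new one-particle energies are $-\varepsilon_c$, and $A$ is replaced by its complement. Case (a), applied at $-v_*$, shows that $E_A$ is holomorphic.

*(c) $A=C\cup\{1\}$ or $A=C\cup\{2\}$, with $C\subseteq\{3,\dots,n\}$.* Use the implicit function theorem to eliminate the variables indexed by $C$. One holomorphic equation $\Phi(z,u,v)=0$ remains. At $(z_*,0,v_*)$ we have $\Phi=\partial_z\Phi=0$ and $\partial_z^2\Phi\ne0$. By (4), at the same point,

$$\partial_v\Phi=\frac{z_*-z_*^{-1}}{\gamma},\qquad\partial_u\Phi=(z_*-z_*^{-1})\,s_\theta(C).$$

Here $\gamma=(z_*-v_*)(1-v_*z_*)/z_*\ne0$, and

$$s_\theta(C)=\theta+\sum_{c\in C}w_c,\qquad w_c=\frac{\varepsilon_c(v_*)}{\varepsilon_c(v_*)+\varepsilon_*}.$$

The energy can replace $z$ as a local coordinate, since its $z$-derivative at this point is $1-z_*^{-2}\ne0$. By Weierstrass preparation, the two eigenvalues are $m_C\pm\sqrt{q_C}$, with $m_C$ and $q_C$ holomorphic in $(u,v)$. The function $q_C$ vanishes at $(0,v_*)$, and its linear part is a nonzero multiple of

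$$v-v_*+\gamma\,s_\theta(C)\,u .$$

Thus all branching in the ball occurs along the smooth curves $q_C=0$, and different values of $s_\theta(C)$ give different curves. Consider a small loop around a general point of one curve. It exchanges $C\cup\{1\}$ with $C\cup\{2\}$ for exactly those $C$ that have this curve. It fixes all other labels.

**The symmetric group.** Let $1\le p\le n-1$, the other sectors being one-dimensional. The $w_c$ are distinct, since the $\varepsilon_c(v_*)$ are distinct and $\varepsilon_*\ne0$. Choose a real-linear functional on $\mathbb C$ that separates them, and let $C$ index its $p-1$ largest values. No other set of size $p-1$ has the same $s_\theta$.

The monodromy group therefore contains the single transposition of $C\cup\{1\}$ and $C\cup\{2\}$. Conjugating by $S_n$ gives the transposition of any two $p$-sets that differ in one element. These generate the full symmetric group.

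**Non-isomorphism.** The dimensions of $V_{1,p}$ and $V_{0,p+1}$ differ unless $n=2p+1$. Suppose that $n=2p+1\ge3$ and that the modules are isomorphic. Then every loop fixes equally many eigenvalues in the two sectors. Each branch curve must therefore occur equally often in both, so the multisets

$$\{s_1(C):|C|=p-1\}\qquad\text{and}\qquad\{s_0(C):|C|=p\}$$

coincide. Their means are $1+(p-1)\langle w\rangle$ and $p\langle w\rangle$, where $\langle w\rangle$ is the mean of $w_3,\dots,w_n$. Hence $\langle w\rangle=1$, which is equivalent to

$$\sum_{c=3}^n\frac1{\varepsilon_c(v_*)+\varepsilon_*}=0 .$$

All terms of this nonempty sum lie in one open half-plane, a contradiction. ∎
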